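# Constrained Total Variation Recovers Curved Interfaces in the Missing Cone at a Near-Wavelength Rate under the Nonlinear Lippmann–Schwinger Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical diffraction tomography illuminates a sample from a limited range of directions and therefore loses a cone of spatial frequencies. In practice, this loss is compensated by fitting the nonlinear Lippmann–Schwinger model under a constrained total variation penalty. We prove an error bound for this reconstruction in three dimensions. The sample is piecewise constant, with disjoint smooth interfaces that have finite-order contact with lines. Its contrast is of order $1/k$, where $k$ is the wavenumber, so the phase delay is fixed but may be arbitrarily large. The directions of illumination and far-field detection range over one arbitrarily small open set. For large $k$, noise level $\delta$, and a suitable tradeoff parameter, every global minimizer has $L^1$ error $O(\delta^{1/2}+k^{-1}\log k)$. The constants depend on the sample, the aperture, and the constraint. The bound also holds with $O(k^2)$ suitably spaced illuminations. It extends to near-minimizers, for which the exponent $1/2$ is optimal. The main tool is a trace formula for the derivative of the scattering matrix at potentials of bounded variation.

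## 1. Introduction

Optical diffraction tomography (ODT) estimates the refractive index of a sample from the fields that it scatters [2]. Given measurements $y$, a standard reconstruction solves

$$
\min_{u\in\mathcal C}\ \Phi(u)\equiv\tfrac12\|\mathcal H(u)-y\|^2+\lambda\,\mathrm{TV}(u), \tag{1.1}
$$

where $\mathcal H$ is the physical model, $\mathcal C$ is a convex constraint set, and TV is the total variation. When the phase delay across the sample is not small, the linear Born model is inaccurate. One then defines $\mathcal H$ through the Lippmann–Schwinger (LippS) equation [5], and (1.1) becomes nonconvex.

Hong, Pham, Yavneh, and Unser [1] developed a mini-batch quasi-Newton proximal method for this problem. Their illuminations lie in a cone, so frequencies along the optical axis are not measured. They nevertheless obtain accurate images, in agreement with earlier experiments on this *missing cone* problem [3, 4]. Their analysis bounds the objective gap under an assumed Polyak–Łojasiewicz inequality. It leaves open whether a small objective value implies that the image is close to the sample.

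There are two reasons to doubt this. First, in the X-ray limit, an interface is microlocally visible only where a measured ray is tangent to it [6]. The top and bottom of a cell fail this test. Second, general stability estimates at fixed frequency are logarithmic even with a full aperture [7], as are the regularization rates of Hohage and Weidling [8]. Stability improves with the frequency for smooth media [9, 10]. The recent work [10] also allows contrasts that bend rays, a regime that we do not cover. Lipschitz estimates hold on prescribed finite-dimensional spaces [11]. These results do not give an algebraic rate for (1.1) with a missing cone, where the competing images are arbitrary bounded functions of bounded variation.

For TV regularization, error bounds are known under source conditions [12–14, 16]. Holler and Wirth [15] verified such conditions for anisotropic TV, axis-parallel edges, and linear low-pass data. To our knowledge, no algebraic rate has been established for (1.1) with the LippS model and a limited aperture.

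## 2. Contributions and Roadmap

We study (1.1) in the continuum, with isotropic TV and a box constraint. The squared relative refractive index is $1+2u/k$, so $u$ is, to leading order, the phase delay per unit length. We fix the sample $u^\dagger$ and take $k$ large. The error of the Born model does not tend to zero in this regime. For comparison, the maximal index contrast of the strongly scattering phantom in [1] produces a delay of about $1.5$ radians per micrometer.

Our contributions are the following.

- Suppose that $u^\dagger$ is piecewise constant, with disjoint smooth interfaces that have finite-order contact with lines. For every open aperture, large $k$, and a suitable $\lambda$, we prove that all minimizers and near-minimizers of (1.1) satisfy
$$\|u-u^\dagger\|_1\le C\big(\delta^{1/2}+k^{-1}\log k\big).$$
Up to the logarithm, the second term is the error caused by displacing the interfaces by a fixed number of wavelengths.
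- We prove a trace formula that recovers backprojections from the derivative of the scattering matrix, with one test operator for all admissible backgrounds of bounded variation.
- For conical apertures, we show that the exponent $1/2$ is optimal for near-minimizers. We also show that an a priori bound on TV, without its minimization, gives no Hölder rate in general.

Section 3 defines the model, and Section 4 presents the trace formula. Section 5 states the recovery theorem and discusses its sharpness. Section 6 concludes. The proofs are in the appendices.

## 3. Preliminaries

### 3.1. Notation

Let $\Omega$ and $B$ be the balls in $\mathbb R^3$ of radii $1$ and $2$ about the origin. We fix $M>0$ and a nonempty open set $\Theta\subset\mathbb S^2$, called the aperture. We write $\varepsilon_k=k^{-1}\log k$, $\langle f,g\rangle=\int f\bar g$, and $\hat f(\xi)=\int e^{-i\xi\cdot x}f\,dx$. The X-ray transform is $X_\theta f(x)=\int f(x+t\theta)\,dt$ for $x\perp\theta$.

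Constants, including those in $\lesssim$, may depend on $M$, $\Theta$, the sample, and fixed test functions. They never depend on $k$, $\delta$, $\lambda$, or the competing image.

For operators, $\|A\|$ is the operator norm. We use the normalized trace and Schatten norms

$$\tau(A)=(2\pi/k)^2\operatorname{tr}A,\qquad \|A\|_{(p)}=\tau(|A|^p)^{1/p}.$$

They satisfy Hölder's inequality.

### 3.2. Constrained Total Variation

We set $\mathrm{TV}(u)=|Du|(\mathbb R^3)$ and

$$\mathcal C=\{u\in BV(\mathbb R^3):\ 0\le u\le M,\ u=0\text{ outside }\Omega\}.$$

### 3.3. The Lippmann–Schwinger Model

A *potential* is a real measurable function $u$ that vanishes outside $B$ and satisfies $|u|\le M$. Put $V=2ku$ and $G_\kappa(x)=e^{i\kappa|x|}/(4\pi|x|)$. We also write $G_\kappa$ for convolution with this kernel on $L^2(B)$, and we set $G=G_k$ and $\mathcal G=2kG$. The total field and the far-field data are

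$$
U_\theta=e^{ik\theta\cdot x}+\mathcal G(uU_\theta),\qquad
\mathcal H(u)(\omega,\theta)=\frac{k}{2\pi}\int e^{-ik\omega\cdot x}\,u\,U_\theta\,dx. \tag{3.1}
$$

The first equation defines $U_\theta$ on all of $\mathbb R^3$. The norm in (1.1) is that of $L^2(\Theta\times\Theta)$, denoted by $\|\cdot\|_\Theta$.

**Lemma 3.1.** *There is $k_0=k_0(M)\ge3$ with the following property. For every potential, every $k\ge k_0$, and every $\kappa=k+i\eta$ with $\eta\ge0$, the operator $I-G_\kappa V$ is invertible on $L^2(B)$. Moreover, $R_\kappa=(I-G_\kappa V)^{-1}G_\kappa$ satisfies $\|R_\kappa\|\lesssim1/k$.*

The proof is in Appendix A. In particular, $(I-G_\kappa V)^{-1}=I+R_\kappa V$ is uniformly bounded. We assume $k\ge k_0$ from now on.

Define operators from $L^2(\mathbb S^2)$ to $L^2(B)$ by

$$Pg=\frac k{2\pi}\int e^{ik\theta\cdot x}g(\theta)\,d\theta,\qquad P_ug=(I-\mathcal Gu)^{-1}Pg=\frac k{2\pi}\int U_\theta\, g(\theta)\,d\theta.$$

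We use the classical estimates $\|Pg\|_{L^2(B')}\lesssim\|g\|_2$ and $\|\mathcal Gf\|_{L^2(B')}\lesssim\|f\|_{L^2(B)}$, valid on every fixed ball $B'$ [17, 18]. We also use

$$
(G-\bar G)(x)=\frac{ik}{8\pi^2}\int_{\mathbb S^2} e^{ik\theta\cdot x}d\theta,\qquad\text{that is,}\qquad \mathcal G-\mathcal G^*=iPP^*. \tag{3.2}
$$

The scattering matrix is $S_u=I+iP^*uP_u$. The kernel of $S_u-I$ is $ik\mathcal H(u)/(2\pi)$, so

$$\|S_u-S_{u'}\|_{(2)}=\|\mathcal H(u)-\mathcal H(u')\|_{L^2(\mathbb S^2\times\mathbb S^2)}.$$

Along a segment of potentials $u_s=u+sv$, we have $\partial_sS_{u_s}=iP^*(I-u_s\mathcal G)^{-1}vP_{u_s}$. Identity (3.2) gives $S_u^*P^*=P_u^*(I-u\mathcal G)$. Hence

$$
S_{u_s}^*\,\partial_sS_{u_s}=i\,P_{u_s}^*vP_{u_s}. \tag{3.3}
$$

The right-hand side is skew-Hermitian. Starting the segment at the zero potential, we recover the standard fact that $S_u$ is unitary.

## 4. A Trace Formula for Potentials of Bounded Variation

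This section makes no assumption on the geometry of the sample.

### 4.1. Bounds That Are Uniform in the Wavenumber

For a finite real measure $\mu$, define

$$[\mu]^2=\iint\frac{d\mu(x)\,d\mu(y)}{|x-y|^2+k^{-2}}=\frac1{4\pi}\int\frac{e^{-|\xi|/k}}{|\xi|}\,|\hat\mu(\xi)|^2\,d\xi.$$

This is a Hilbert norm. It is invariant under rigid motions and monotone on nonnegative measures. For a function or vector measure $\mu$, we set $\|\mu\|_*=[\,|\mu|\,]$. The Hardy–Littlewood–Sobolev inequality gives $\|f\|_*\lesssim\|f\|_{3/2}$.

The Green function of a potential is $R_\kappa(x,y)=G_\kappa(x-y)+E_\kappa(x,y)$ for $x,y\in\mathbb R^3$, where

$$
E_\kappa(x,y)=\int_B G_\kappa(x-\cdot)\,(V+VR_\kappa V)\,G_\kappa(\cdot-y). \tag{4.1}
$$

It is symmetric and satisfies $R_\kappa(\cdot,y)=G_\kappa*(\delta_y+VR_\kappa(\cdot,y))$.

**Lemma 4.1.** *Let $u$ be a potential, let $\kappa=k+i\eta$ with $\eta\ge0$, and let $f,g\ge0$ be bounded and compactly supported. Then:*

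*(a) $\|\sqrt f\,P_u\|_{(4)}^2\lesssim\|f\|_*$.*

*(b) $\iint f(x)g(y)|E_\kappa(x,y)|^2\,dx\,dy\lesssim(1+\eta)^{-2}\|f\|_*\|g\|_*$.*

*(c) $|E_\kappa(x,y)|\lesssim k/(1+\eta)$ and $\|R_\kappa(\cdot,y)\|^2_{L^2(B)}\lesssim1/(1+\eta)$ for all $x,y$.*

Part (a) and (3.3) imply, for potentials $u,u'$ and bounded $v$,

$$
\|P_u^*vP_u\|_{(2)}\lesssim\|v\|_*,\qquad \|S_u-S_{u'}\|_{(2)}\lesssim\|u-u'\|_*\lesssim\|u-u'\|_{3/2}. \tag{4.2}
$$

In particular, (1.1) has a minimizer, by compactness in $BV$.

**Lemma 4.2.** *For fixed $u,u'\in\mathcal C$,*

$$\lim_{k\to\infty}\|\mathcal H(u)-\mathcal H(u')\|_\Theta^2=\int_\Theta\big\|e^{iX_\theta u}-e^{iX_\theta u'}\big\|_2^2\,d\theta.$$

*The limit is zero only if $u=u'$.*

These lemmas are proved in Appendices B and C. The second is a form of the classical eikonal approximation. We use it only qualitatively.

### 4.2. The Trace Formula

Let $\mathcal V$ be the space of smooth backprojections

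$$p(x)=\int_\Theta w(\theta,x\times\theta)\,d\theta,\qquad w\in C_c^\infty(\Theta\times\mathbb R^3;\mathbb R).$$

The pair $(\theta,x\times\theta)$ labels the oriented line through $x$ with direction $\theta$.

**Theorem 4.3.** *Let $p\in\mathcal V$. There are a compact set $\Theta'\subset\Theta$ and, for each $k\ge k_0$, a Hermitian operator $W=1_{\Theta'}W1_{\Theta'}$ with $\|W\|+\|W\|_{(2)}\lesssim1$ such that*

$$
\big|\tau(WP_u^*vP_u)-\langle p,v\rangle\big|\lesssim\frac{\|v\|_1\log k+\|v\|_*\|Du\|_*}{k}+\frac{\mathrm{TV}(u)}{k^2} \tag{4.3}
$$

*for all $u\in\mathcal C$ and all real $v$ that vanish outside $\Omega$ and satisfy $|v|\le M$.*

The proof is in Appendix D.

### 4.3. Discussion

Bulger and Pushnitski [19] related traces of functions of the high-energy scattering matrix to the X-ray transform of a fixed potential. Frank and Sabin [20] proved uniform Schatten bounds for extension operators and resolvents. Theorem 4.3 and Lemma 4.1 belong to these lines of work. Here, however, $V$ is discontinuous and of size $k$, and the remainder must be small for perturbations in thin layers.

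One could instead replace $\mathcal H$ by its eikonal limit and treat the difference as noise. The model error would then appear under a square root in the final bound. In (4.3), the leading error is proportional to the size of $v$, which avoids this loss.

## 5. Convergence Analysis

**Assumption 5.1.** The sample $u^\dagger\in\mathcal C$ satisfies the following conditions.

(a) There is a nonempty, compact, embedded $C^\infty$ surface $\Sigma\subset\Omega$ without boundary such that $u^\dagger$ is locally constant on $\mathbb R^3\setminus\Sigma$ and jumps across every component of $\Sigma$.

(b) No straight line has contact of infinite order with $\Sigma$.

The components may be nested, nonconvex, and of any genus. Condition (b) holds whenever $\Sigma$ is real-analytic, because a compact analytic surface contains no line. The reconstruction is given neither $\Sigma$ nor the values of $u^\dagger$.

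Let $\rho=\operatorname{dist}(\cdot,\Sigma)$, and let $\nu$ be the unit normal with $Du^\dagger=\nu|Du^\dagger|$. Fix $z\in C_c^\infty(\Omega;\mathbb R^3)$ with $z=\nu$ on $\Sigma$ and $|z|\le1-\rho^2/4$ on $\bar\Omega$. A cutoff of $(1-\rho^2)$ times the gradient of the signed distance has these properties. For $u\in\mathcal C$, write

$$v=u-u^\dagger,\qquad D(u)=\int\big(|Du|-z\cdot Du\big),\qquad N(u)=D(u)+\int\rho|v|\,dx.$$

The quantity $D(u)$ is a Bregman distance of TV [12]. It satisfies

$$
\tfrac14\int\rho^2\,d|Dv|\le D(u)=\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)+\langle\operatorname{div}z,v\rangle. \tag{5.1}
$$

Distance-weighted variations of this kind also appear in [15].

We need four lemmas, all under Assumption 5.1. The first two concern TV.

**Lemma 5.2.** *There are $c_1>0$ and $p_0,\dots,p_J\in\mathcal V$ such that, for all $u\in\mathcal C$,*

$$c_1N(u)\le\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)+\sum_{j=0}^J|\langle p_j,v\rangle|.$$

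**Lemma 5.3.** *For all $u\in\mathcal C$, we have $\|v\|_1^2\lesssim N(u)$. Suppose also that $\mathrm{TV}(u)\le\mathrm{TV}(u^\dagger)+2$ and $N(u)\le n\le1/2$, with $n>0$. Then*

$$\|v\|_*^2\lesssim n\log(1/n),\qquad\|Du\|_*\lesssim\sqrt{\log k}+kn.$$

*Moreover, for $0<h\le1$, we can write $v=v_1+v_2$ with $|v_1|,|v_2|\le|v|$, with $v_1$ supported in $\{\rho\le h\}$, and with $\|v_2\|_*\lesssim n/h^2$.*

The third lemma says that waves do not concentrate near $\Sigma$. It is the only place where Assumption 5.1(b) is used directly.

**Lemma 5.4.** *There is $\gamma_0>0$ such that, for every potential $u$ and $k^{-1/4}\le h\le1$,*

$$\|1_{\{\rho\le h\}}P_u\|+k\,\|1_{\{\rho\le h\}}R_k\|\lesssim h^{\gamma_0}.$$

The fourth bounds the linear functionals in Lemma 5.2 by the nonlinear data.

**Lemma 5.5.** *There is $\gamma>0$ with the following property. Let $p\in\mathcal V$ and $u\in\mathcal C$. If $\mathrm{TV}(u)\le\mathrm{TV}(u^\dagger)+2$ and $n:=N(u)+k^{-2}\le1/2$, then*

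$$|\langle p,v\rangle|\lesssim\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta+\varepsilon_k\,n^{1/2}+n^{1+\gamma}.$$

The proofs are in Appendices E–H. We can now state the main result.

**Theorem 5.6.** *Let $u^\dagger$ satisfy Assumption 5.1, and let $\Theta\subset\mathbb S^2$ be nonempty and open. There are $c,C,k_1>0$, depending only on $u^\dagger$, $\Theta$, and $M$, such that the following statements hold for $k\ge k_1$.*

*(1) Every $u\in\mathcal C$ satisfies*

$$
c\,N(u)\le\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)+C\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta+C\varepsilon_k^2. \tag{5.2}
$$

*(2) Let $\|y-\mathcal H(u^\dagger)\|_\Theta\le\delta$ and $\lambda=\delta+\varepsilon_k^2$. Every $u\in\mathcal C$ with $\Phi(u)\le\Phi(u^\dagger)+\lambda^2$ satisfies*

$$
\|u-u^\dagger\|_1\le C\Big(\sqrt\delta+\frac{\log k}k\Big),\qquad \int\rho\,|u-u^\dagger|\,dx\le C\Big(\delta+\frac{\log^2k}{k^2}\Big).
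$$

*This includes every $u$ whose objective value is within $\lambda^2$ of the minimum.*

*(3) There is an absolute constant $c_0>0$ with the following property. Suppose that $\theta_1,\dots,\theta_L\in\Theta$ come within $c_0/k$ of every point of $\Theta$, and that $L\le C_0k^2$. Then (1) and (2) hold, with constants that also depend on $C_0$, when the squared data norm is replaced by $\frac1L\sum_l\|f(\cdot,\theta_l)\|^2_{L^2(\Theta)}$.*

The proof is in Appendix I. Inequality (5.2) is a variational source condition in the sense of [16], with an additive remainder. It holds on all of $\mathcal C$. Thus, competitors whose phase delays differ from those of the sample by multiples of $2\pi$ are also controlled. The weighted bound in (2) shows that, at a fixed distance from the interfaces, the error is linear in the noise up to $O(\varepsilon_k^2)$.

The next result, proved in Appendix J, addresses the exponent and the role of TV minimization.

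**Proposition 5.7.** *Let Assumption 5.1 hold, and let $\Theta$ be a cap of half-angle less than $\pi/2$.*

*(1) There is $c>0$ such that, for every small $\delta>0$, some $u\in\mathcal C$ satisfies $\mathrm{TV}(u)\le\mathrm{TV}(u^\dagger)$, $\|u-u^\dagger\|_1\ge c\sqrt\delta$, and $\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta\le\delta$ for all large $k$.*

*(2) Suppose that $u^\dagger$ takes a value in $(0,M)$. For large $j$, there are $u_j\in\mathcal C$ with $\mathrm{TV}(u_j)\le\mathrm{TV}(u^\dagger)+1$ and $\|u_j-u^\dagger\|_1\gtrsim1/j$ such that $\lim_k\|\mathcal H(u_j)-\mathcal H(u^\dagger)\|_\Theta=O(j^{-r})$ for every $r>0$.*

With $y=\mathcal H(u)$, the image in (1) satisfies $\Phi(u)\le\Phi(u^\dagger)$. Hence the exponent $1/2$ cannot be improved for the set of images covered by Theorem 5.6(2).

## 6. Conclusion

We have shown that constrained TV reconstruction with the nonlinear LippS model overcomes the missing cone for samples that satisfy Assumption 5.1 and have contrast of order $1/k$. For large $k$, the $L^1$ error is $O(\delta^{1/2}+k^{-1}\log k)$, however small the open aperture is. In this continuous model, an objective gap of the kind studied in [1] becomes an image error once it falls below $\lambda^2$.

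Several questions remain. We have not proved a Polyak–Łojasiewicz inequality, nor shown that a particular algorithm reaches the required objective value. Our constants come from density and compactness arguments and are not explicit. We do not claim that the term $k^{-1}\log k$ or the number $O(k^2)$ of illuminations is optimal. Corners, junctions, flat facets, and contrasts that are independent of $k$ are not covered.

## Appendix A. Proof of Lemma 3.1

We combine a flux estimate with a Carleman estimate, following the general strategy of [21]. First let $\kappa=k$, and allow $|V|\le4kM$. Let $f\in L^2(B)$ and suppose that $\psi=G*F$ with $F=f+V\psi$. Then $(\Delta+k^2+V)\psi=-f$ in $\mathbb R^3$. Norms of $f$, $F$, and $\psi$ without a subscript are taken in $L^2(B)$.

**Exterior estimate.** Since $V$ is real, (3.2) gives $\|P^*F\|^2=4k\operatorname{Im}\langle\psi,f\rangle$. Let $\psi^-=\bar G*F$. Then $\psi-\psi^-=\frac i{2k}PP^*F$, so

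$$\int_{|x|<8}|\psi-\psi^-|^2\lesssim k^{-1}\|\psi\|\,\|f\|.$$

Choose a smooth $0\le\chi\le1$ supported in $3<|x|<8$ and equal to $1$ on $4\le|x|\le7$. For $y,y'\in B$, the radial derivative of $|x-y|+|x-y'|$ is bounded below on its support. Four integrations by parts give $\int\chi\, G(x-y)G(x-y')\,dx=O(k^{-4})$. Hence $|\int\chi\psi\overline{\psi^-}|\lesssim k^{-4}\|F\|^2$, and

$$
\int\chi|\psi|^2\lesssim k^{-1}\|\psi\|\|f\|+k^{-4}\|f\|^2+k^{-2}\|\psi\|^2. \tag{A.1}
$$

**Interior estimate.** For $\sigma>0$, write $e^{\sigma|x|^2/2}(\Delta+k^2)e^{-\sigma|x|^2/2}=A_++A_-$. Here $A_+=\Delta+\sigma^2|x|^2+k^2$ is symmetric and $A_-=-\sigma(2x\cdot\nabla+3)$ is antisymmetric. Their commutator is $-4\sigma A_++4\sigma k^2+8\sigma^3|x|^2$. For compactly supported $\varphi\in H^2$ and $k^2\ge2\sigma$, it follows that

$$\|(A_++A_-)\varphi\|_2^2\ge\|A_+\varphi\|_2^2-4\sigma\|A_+\varphi\|_2\|\varphi\|_2+4\sigma k^2\|\varphi\|_2^2\ge\sigma k^2\|\varphi\|_2^2.$$

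Take $\sigma=(4M+1)^2$ and $\varphi=e^{\sigma|x|^2/2}\chi_0\psi$, where the cutoff $\chi_0$ equals $1$ for $|x|\le5$ and vanishes for $|x|\ge6$. The term containing $V$ is absorbed. Caccioppoli's inequality bounds $\|[\Delta,\chi_0]\psi\|_2^2$ by $Ck^2\int\chi|\psi|^2$. Thus

$$\|\psi\|^2\lesssim k^{-2}\|f\|^2+\int\chi|\psi|^2.$$

With (A.1), this gives $\|\psi\|\lesssim\|f\|/k$ for large $k$. Since $GV$ is compact, invertibility follows from the Fredholm alternative.

**Complex wavenumbers.** Keep $V=2ku$ fixed. The preceding bound applies to all real $\kappa\in[k-1,k+1]$. Above this interval, self-adjointness of $-\Delta-V$ gives invertibility and $\|R_\kappa\|\le1/(2\operatorname{Re}\kappa\operatorname{Im}\kappa)$. This settles $\eta\ge1$. The analytic function $((\kappa-k)^2-1)R_\kappa$ has norm $O(1/k)$ on the boundary of $[k-1,k+1]+i[0,1]$. The maximum principle settles $0\le\eta\le1$. ∎

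## Appendix B. Proof of Lemma 4.1

We have $\|G_\kappa(\cdot-y)\|_{L^2(B)}^2\lesssim1/(1+\eta)$ for all $y$, and $\|V+VR_\kappa V\|\lesssim k$. Together with (4.1) and the bound on $(I-G_\kappa V)^{-1}$, this proves (c).

Next, consider

$$K(x,x')=\int_BG_\kappa(x-y)\,\overline{G_\kappa(x'-y)}\,dy,\qquad d=|x-x'|>0.$$

Use the coordinates $s=|x-y|+|x'-y|$ and $t=|x-y|-|x'-y|\in[-d,d]$, together with the angle $\phi$ about the axis through $x$ and $x'$. Then

$$K(x,x')=\frac1{32\pi^2d}\iiint 1_B(y)\,e^{-\eta s+ikt}\,dt\,ds\,d\phi.$$

For fixed $(s,\phi)$, the point $y$ moves along a half-ellipse, which meets $B$ in at most three arcs. The integral in $t$ is therefore $O(\min(d,1/k))$. The variable $s\ge0$ ranges over an interval of length at most $4$. Hence $|K|\lesssim(1+\eta)^{-1}(1+kd)^{-1}$. Viewing $G_\kappa$ as a map from $L^2(B)$ to functions on $\mathbb R^3$, we obtain

$$
\|\sqrt f\,kG_\kappa\|_{(4)}^4=(2\pi k)^2\iint f(x)f(x')|K(x,x')|^2\lesssim(1+\eta)^{-2}\|f\|_*^2. \tag{B.1}
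$$

The integral in (b) equals $(k/2\pi)^2\|\sqrt fE_\kappa\sqrt g\|_{(2)}^2$. Thus (b) follows from (4.1), (B.1), and Hölder's inequality.

By (3.2), the kernel of $PP^*$ is $k\sin(kd)/(\pi d)$. This gives $\|\sqrt fP\|_{(4)}^4\lesssim\|f\|_*^2$. Part (a) now follows from $P_u=P+\mathcal GuP_u$, from $\|P_u\|\lesssim1$, and from (B.1). ∎

## Appendix C. Proof of Lemma 4.2

By (4.2) and mollification, it suffices to prove the limit for potentials in $C_c^\infty(B)$. Fix $\theta$ and $f\in C_c^\infty(B)$. Let $f_x(r,\mu)$ be the mean of $f(x-r\omega)$ over the circle $1-\theta\cdot\omega=\mu$. In polar coordinates,

$$e^{-ik\theta\cdot x}\mathcal G(e^{ik\theta\cdot(\cdot)}f)(x)=\int_0^\infty kr\int_0^2e^{ikr\mu}f_x(r,\mu)\,d\mu\,dr.$$

Integrate by parts in $\mu$. The boundary term at $\mu=0$ is $i\int_0^\infty f(x-r\theta)\,dr$. The other terms are uniformly bounded for $x\in B$ and tend to zero by the Riemann–Lebesgue lemma.

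The function $a(x)=\exp(i\int_0^\infty u(x-r\theta)\,dr)$ satisfies $a=1+i\int_0^\infty(ua)(x-r\theta)\,dr$. Therefore $e^{ik\theta\cdot x}a$ solves the LippS equation up to $o(1)$ in $L^2(B)$. By Lemma 3.1, it differs from $U_\theta$ by $o(1)$. Since $P^*$ is bounded,

$$\mathcal H(u)(\omega,\theta)=\frac k{2\pi}\,\widehat{ua}\big(k(\omega-\theta)\big)+o(1)\quad\text{in }L^2(d\omega).$$

For $\theta\in\Theta$ and $f\in C_c^\infty(B)$, rescaling the sphere about $\theta$ and using the Fourier slice theorem gives

$$\Big(\frac k{2\pi}\Big)^2\int_\Theta|\hat f(k(\omega-\theta))|^2\,d\omega\to\|X_\theta f\|_2^2.$$

Apply this to $f=ua-u'a'$, and note that $X_\theta(ua)=-i(e^{iX_\theta u}-1)$. Dominated convergence in $\theta$ proves the limit.

Suppose that the limit is zero, and put $v=u-u'$. Then $\varphi=X_\theta v$ takes values in $2\pi\mathbb Z$ for almost every $\theta\in\Theta$. Also, $\varphi\in H^{1/2}$ for almost every $\theta$, because

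$$\int_{\mathbb S^2}\int_{\theta^\perp}|\xi||\hat v(\xi)|^2\,d\xi\,d\theta=2\pi\|\hat v\|_2^2.$$

Such a function is constant (cf. [22]). Indeed,

$$\|\varphi(\cdot+b)-\varphi\|_1\le\|\varphi(\cdot+b)-\varphi\|_2^2=o(|b|),$$

so $\nabla\varphi=0$. Since $\varphi$ has compact support, it is zero. Hence $\hat v$ vanishes on $\bigcup_{\theta\in\Theta}\theta^\perp$, which has interior points. As $\hat v$ is entire, $v=0$. ∎

## Appendix D. Proof of Theorem 4.3

We may assume that $u$ is smooth and supported in $|x|<3/2$. Mollification increases neither $\|Du\|_*$ nor $\mathrm{TV}(u)$. For fixed $k$, the fields of the mollified potentials converge uniformly to those of $u$.

For $t,\zeta\in\mathbb R^3$, let $Q_t$ be the rotation obtained by exponentiating $x\mapsto t\times x/k$. Put $Tx=Q_tx+\zeta/k$ and $q=1+|t|+|\zeta|$. Define

$$\varrho_T^u(x)=\int_{\mathbb S^2}e^{i\zeta\cdot\theta}\,U_{Q_t^{-1}\theta}(x)\,\overline{U_\theta(x)}\,d\theta.$$

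Let $\mathcal E$ be the right-hand side of (4.3). We first show that, for $T\ne\mathrm{id}$,

$$
\int|v|\,|\varrho_T^u-\varrho_T^0|\,dx\lesssim q^2\mathcal E. \tag{D.1}
$$

We repeatedly use the following bound for $g\ge0$, obtained by separating the region $|x-y|<1/k$:

$$
\iint\frac{|v(x)|\,g(y)}{|x-y|^2}\,dx\,dy\lesssim\|v\|_*\|g\|_*+k^{-1}\|g\|_1. \tag{D.2}
$$

**Step 1: a flux identity.** Fix $x\in\Omega$ with $Tx\ne x$. Let $\psi=R_k(\cdot,x)$ and $F=\delta_x+V\psi$, so that $\psi=G*F$. Symmetry of the Green function gives $\int e^{ik\theta\cdot y}F(y)\,dy=U_\theta(x)$.

Denote composition with $T^{-1}$ by a superscript $T$. Since $G$ commutes with rigid motions, $\psi^T=G*F^T$. By (3.2),

$$\frac{ik}{8\pi^2}\varrho_T^u(x)=\iint(G-\bar G)(y-y')\,F^T(y')\,\overline{F(y)}=\int\psi^T\bar F-\int F^T\bar\psi.$$

All pairings are finite because $Tx\neq x$. Subtracting the same identity for the zero potential yields

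$$
\frac{ik}{8\pi^2}(\varrho_T^u-\varrho_T^0)(x)=E_k(T^{-1}x,x)-\overline{E_k(Tx,x)}+2k\int(u-u^T)\,\psi^T\bar\psi. \tag{D.3}
$$

**Step 2: the integral in (D.3).** Let $g=|u-u\circ T|+|u-u\circ T^{-1}|$. Integrate $\nabla u$ along the motions $y\mapsto Q_{st}y+s\zeta/k$, $0\le s\le1$. Their speed is $O(q^2/k)$ while the moving point lies in $B$. Minkowski's inequality and rigid invariance give

$$\|g\|_*\lesssim q^2k^{-1}\|Du\|_*,\qquad\|g\|_1\lesssim q^2k^{-1}\mathrm{TV}(u).$$

The inequality $2|\psi^T\psi|\le|\psi^T|^2+|\psi|^2$ and a change of variables bound the integral by $\int g(y)|R_k(y,x)|^2dy$. By (D.2) and Lemma 4.1(b), its integral against $|v(x)|$ is $O(q^2\mathcal E)$.

**Step 3: the terms near the diagonal.** Let $x'=T^{\pm1}x$, so that $0<|x'-x|\lesssim q/k$. Lemma 4.1(c) gives only $E_k(x',x)=O(k)$. We improve this by dilating about $x$.

The potential term $s^2V(x+s(\cdot-x))$, at wavenumber $s\kappa$, has Green function $sR_\kappa(x+s(\cdot-x),x)$ for a source at $x$. The free Green function obeys the same scaling. Subtract it and differentiate at $s=1$:

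$$
\begin{aligned}
\kappa\,\partial_\kappa E_\kappa(x',x)={}&E_\kappa(x',x)+(x'-x)\cdot\nabla_{x'}E_\kappa(x',x)\\
&-\int R_\kappa(x',y)\big(2V+(y-x)\cdot\nabla V\big)(y)\,R_\kappa(y,x)\,dy.
\end{aligned} \tag{D.4}
$$

Here $V=2ku$ is held fixed in $\partial_\kappa$.

Let $\kappa=k+i\eta$ with $0\le\eta\le k$. By Lemma 4.1(c), the first term and the term containing $2V$ are $O(k/(1+\eta))$. For the gradient term, use

$$E_\kappa(x',x)=\int G_\kappa(x'-y)V(y)R_\kappa(y,x)\,dy,\qquad|\nabla G_\kappa(y)|\lesssim k|G_\kappa(y)|+\frac{1_{\{|y|<1/k\}}}{|y|^2}.$$

Since $|R_\kappa(y,x)|\lesssim|y-x|^{-1}+k$, we get

$$|\nabla_{x'}E_\kappa(x',x)|\lesssim\frac{k^2}{1+\eta}+k\Big(1+\log_+\frac1{k|x'-x|}\Big).$$

Thus the gradient term in (D.4) is $O(qk/(1+\eta))$. Also, $E_{k+ik}=O(1)$. Dividing (D.4) by $\kappa$ and integrating from $k+ik$ to $k$ gives

$$|E_k(x',x)|\lesssim q\log k+\int_0^k\!\!\int|y-x|\big(|R_\kappa(x',y)|^2+|R_\kappa(x,y)|^2\big)|\nabla u(y)|\,dy\,d\eta.$$

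Integrate this against $|v(x)|$, and split $R_\kappa=G_\kappa+E_\kappa$. In the terms containing $x'$, change variables from $x$ to $x'$. This moves $v$ rigidly and preserves its norms.

For the $E_\kappa$ parts, use $|y-x|\le3$ and Lemma 4.1(b), whose bound is integrable in $\eta$. For the $G_\kappa$ parts, use $|y-x|\le|y-x'|+Cq/k$, the estimate

$$\int_0^k(r+q/k)\,\frac{e^{-2\eta r}}{r^2}\,d\eta\lesssim\frac q{r^2},$$

and (D.2). We obtain

$$\int|v(x)|\,|E_k(T^{\pm1}x,x)|\,dx\lesssim qk\,\mathcal E.$$

Together with Step 2 and (D.3), this proves (D.1).

**Step 4: the test operator.** Let $w$ define $p$, and extend it to $C_c^\infty(\mathbb R^3\times\mathbb R^3)$. There is a Schwartz function $\beta$ such that

$$w(\theta,\xi)=\iint\beta(t,\zeta)\,e^{i(t\cdot\xi+\zeta\cdot\theta)}\,dt\,d\zeta.$$

Put $b(\theta,t)=\int\beta(t,\zeta)e^{i\zeta\cdot\theta}d\zeta$. For a small constant $c>0$, define

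$$Ag(\theta)=\int_{|t|\le ck}b(\theta,t)\,g(Q_t^{-1}\theta)\,dt.$$

On the sphere, $b$ vanishes for $\theta$ outside a compact subset of $\Theta$. For small $c$, we therefore have $A=1_{\Theta'}A1_{\Theta'}$ with a fixed compact $\Theta'\subset\Theta$. Clearly $\|A\|\le\|\beta\|_1$.

For fixed $\theta$ and fixed $t\cdot\theta$, the map $t\mapsto Q_t^{-1}\theta$ is injective on $|t|\le ck$, with Jacobian $\gtrsim k^{-2}$. Since $|b|\lesssim(1+|t|)^{-4}$, the kernel of $A$ is $O(k^2)$ and its rows are bounded in $L^1$. Hence $\|A\|_{(2)}\lesssim1$.

Let $W$ be the Hermitian part of the transpose of $A$. The kernel of $P_u^*vP_u$ at $(\theta,\theta')$ is $(k/2\pi)^2\int v\,\overline{U_\theta}U_{\theta'}\,dx$. Consequently,

$$\tau(WP_u^*vP_u)=\operatorname{Re}\iint_{|t|\le ck}\beta(t,\zeta)\int v\,\varrho_T^u\,dx\,dt\,d\zeta.$$

By (D.1), replacing $\varrho_T^u$ by $\varrho_T^0$ costs $O(\mathcal E)$. Finally, on $\Omega$,

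$$\varrho_T^0(x)=\int e^{ik\theta\cdot(Tx-x)}d\theta=\int e^{i(t\cdot(x\times\theta)+\zeta\cdot\theta)}d\theta+O(|t|^2/k).$$

Removing the restriction $|t|\le ck$ costs $O(\|v\|_1/k)$ and leaves $\langle p,v\rangle$. ∎

## Appendix E. Proof of Lemma 5.2

We first prove an approximation property:

$$
\text{for every }f\in C^\infty(\bar\Omega)\text{ and }\epsilon>0\text{, some }p\in\mathcal V\text{ satisfies }|p-f|\le\epsilon\rho\text{ on }\Omega. \tag{E.1}
$$

**Density.** A continuous functional on $C^1(\bar\Omega)$ defines a compactly supported distribution $\mu$. Suppose that it annihilates $\mathcal V$. Test it with the real and imaginary parts of $w(\theta,\xi)=\chi(\theta)e^{-it\cdot\xi}$, cut off outside $|\xi|\le2$. This gives $\hat\mu(\theta\times t)=0$ for all $\theta\in\Theta$ and $t\in\mathbb R^3$. By analyticity, $\mu=0$. Thus $\mathcal V$ is dense in $C^1(\bar\Omega)$.

**Interpolation on $\Sigma$.** Fix $x\in\Sigma$. Sard's theorem, applied to $y\mapsto\pm(y-x)/|y-x|$ on $\Sigma\setminus\{x\}$, shows that almost every line through $x$ is nowhere tangent to $\Sigma$. The nowhere tangent lines form an open set. By compactness, there is a smooth $\chi\ge0$, compactly supported on such lines with direction in $\Theta$, that is positive on some line through each point of $\Sigma$.

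For $g\in C^1(\Sigma)$, let $\mathcal Jg$ be the backprojection of

$$\ell\mapsto\chi(\ell)\sum_{y\in\ell\cap\Sigma}g(y).$$

Near the support of $\chi$, the intersection points depend smoothly on $\ell$. Hence $\mathcal J:C^1(\Sigma)\to C^1(\bar\Omega)$ is bounded and maps $C^\infty(\Sigma)$ into $\mathcal V$.

Write $\ell_{x,\theta}$ for the line through $x$ with direction $\theta$. For $x\in\Sigma$, separating the term $y=x$ gives

$$\mathcal Jg(x)=g(x)\int\chi(\ell_{x,\theta})\,d\theta+\int_\Sigma\Gamma(x,y)g(y)\,d\sigma(y),$$

where

$$\Gamma(x,y)=\big(\chi(\ell_{x,e})+\chi(\ell_{x,-e})\big)\frac{|e\cdot\nu(y)|}{|x-y|^2},\qquad e=\frac{y-x}{|y-x|}.$$

The coefficient of $g(x)$ is smooth and positive. Short chords are nearly tangent, so $\Gamma$ vanishes near the diagonal and is smooth. Therefore $g\mapsto\mathcal Jg|_\Sigma$ is Fredholm on $C^1(\Sigma)$, and $g$ is smooth whenever its image is smooth.

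By density, the traces of finitely many elements of $\mathcal V$ span a complement of the range. It follows that each $r\in C^\infty(\Sigma)$ is the trace of an element of $\mathcal V$ whose $C^1(\bar\Omega)$ norm is at most $C\|r\|_{C^1(\Sigma)}$.

Approximate $f$ in $C^1(\bar\Omega)$ and correct the trace in this way. The resulting $p-f$ vanishes on $\Sigma$ and has arbitrarily small Lipschitz constant. This proves (E.1).

**A weighted Poincaré inequality.** Let $O_1,\dots,O_J$ be the components of $\Omega\setminus\Sigma$. Choose $f_j\in C_c^\infty(O_j)$ with integral $1$. Fix $r>0$ so small that $\{\rho<2r\}$ is a tubular neighborhood in $\Omega$, and each $O_j\cap\{\rho>r\}$ is connected and contains the support of $f_j$. The usual Poincaré inequality and (5.1) give

$$\int_{\{\rho>r\}}|v|\lesssim D(u)+\sum_{j\ge1}|\langle f_j,v\rangle|.$$

On almost every one-sided normal segment, the fundamental theorem of calculus for $BV$ functions gives

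$$\int_0^rt|v(t)|\,dt\le\frac r2\int_r^{2r}|v(t)|\,dt+\frac12\int_{(0,2r)}t^2\,d|v'|(t).$$

Integrating over $\Sigma$ and using (5.1) again, we obtain $N(u)\lesssim D(u)+\sum_{j\ge1}|\langle f_j,v\rangle|$. With $f_0=\operatorname{div}z$, there is thus $c_1>0$ such that

$$2c_1N(u)\le\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)+\sum_{j=0}^J|\langle f_j,v\rangle|.$$

Apply (E.1) to each $f_j$ with $\epsilon=c_1/(J+1)$. ∎

## Appendix F. Proof of Lemma 5.3

For every $r>0$, splitting at $\rho=r$ gives $\|v\|_1\lesssim r+N(u)/r$. This proves the first claim.

Let $v_2=\chi(\rho/h)v$ and $v_1=v-v_2$. Here $0\le\chi\le1$ is Lipschitz, vanishes on $[0,1/2]$, and equals $1$ on $[1,\infty)$. By (5.1) and the Sobolev inequality,

$$\|v_2\|_*\lesssim\|v_2\|_{3/2}\lesssim\mathrm{TV}(v_2)\lesssim h^{-2}\Big(\int\rho^2d|Dv|+\int\rho|v|\Big)\lesssim n/h^2.$$

To bound $\|v\|_*$, use this splitting with a small fixed $h$. For $y\in\Sigma$, put $\varphi(y)=\int_{-h}^h|v(y+t\nu(y))|\,dt$. Since $|v|\le M$, we have $\varphi(y)^2\le4M\int_{-h}^h|t||v|\,dt$. Hence $\|\varphi\|^2_{L^2(\Sigma)}\lesssim n$.

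Pairs of points at distance less than $n$ contribute $O(n)$ to $\|v_1\|_*^2$. The normal projection onto $\Sigma$ is Lipschitz, so the other pairs contribute at most

$$C\iint_{\Sigma\times\Sigma}\frac{\varphi(y)\varphi(y')}{|y-y'|^2+n^2}\lesssim\log(1/n)\,\|\varphi\|_{L^2(\Sigma)}^2,$$

by Schur's test. This proves the bound on $\|v\|_*$.

Finally, write

$$|Du|=\big(|Du|-z\cdot Du\big)+\operatorname{div}(zu)-u\operatorname{div}z.$$

The first measure is nonnegative with mass at most $n$, so its norm $[\cdot]$ is at most $kn$. The last term has bounded norm. The function $f=zu$ is bounded in $BV\cap L^\infty$, so $\|f(\cdot+b)-f\|_2^2\lesssim|b|$. It follows that $\int_{|\xi|>r}|\hat f|^2\lesssim1/r$. Summing over dyadic shells gives

$$[\operatorname{div}f]^2\lesssim\int|\xi|\,e^{-|\xi|/k}|\hat f|^2\,d\xi\lesssim\log k.$$

This proves the bound on $\|Du\|_*$. The same argument gives $\|Du^\dagger\|_*\lesssim\sqrt{\log k}$. ∎

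## Appendix G. Proof of Lemma 5.4

Restrict the signed distance to a line through a point of $\Sigma$. By Assumption 5.1(b) and compactness of $\Sigma\times\mathbb S^2$, there are $m\in\mathbb N$ and $c>0$ such that some derivative of order between $1$ and $m$ has modulus at least $2c$ at that point. It remains at least $c$ on a segment of fixed length, also for base points near $\Sigma$.

The sublevel estimate [24] states that $|\{|f|\le h\}|\le C_j(h/c)^{1/j}$ on an interval where $|f^{(j)}|\ge c$. Therefore

$$
\text{every line meets }\{\rho\le3h\}\text{ in a set of length }O(h^{1/m}). \tag{G.1}
$$

We claim that

$$
\|\psi\|_2+k^{-1}\|(\Delta+k^2)\psi\|_2\le1\quad\Longrightarrow\quad\|1_{\{\rho\le h\}}\psi\|_2\lesssim h^{1/(3m)}. \tag{G.2}
$$

Choose a smooth $0\le a\le1$ that equals $1$ on $\{\rho\le h\}$, is supported in $\{\rho\le3h\}$, and satisfies $|\partial^\alpha a|\lesssim h^{-|\alpha|}$. Let $\psi_t=e^{it(\Delta+k^2)/(2k)}\psi$, so that $\|\psi_t-\psi\|_2\le t/2$.

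Let $\operatorname{Op}$ denote Weyl quantization with parameter $1/k$. Egorov's formula is exact for the free evolution. For $0<s\le1$, it gives

$$\int a|\psi|^2\lesssim s^2+\frac1s\int_0^s\langle a\psi_t,\psi_t\rangle\,dt=s^2+\langle\operatorname{Op}(a_s)\psi,\psi\rangle,$$

where $a_s(x,\xi)=s^{-1}\int_0^sa(x+t\xi)\,dt$ and $\|\operatorname{Op}(a_s)\|\le1$.

We use two standard facts for symbols with $|\partial^\alpha b|\lesssim k^{|\alpha|/4}$ [23, Theorems 4.18 and 4.23]:

$$\operatorname{Op}(b)\operatorname{Op}(b')=\operatorname{Op}(bb')+O(k^{-1/2}),\qquad\|\operatorname{Op}(b)\|\lesssim\sum_{|\alpha|\le C}k^{-|\alpha|/2}\|\partial^\alpha b\|_\infty.$$

They apply to $a_s$ because $h\ge k^{-1/4}$.

Let $\chi(\xi)$ be smooth, zero for $|\xi|\le1/4$, and equal to $1$ for $|\xi|\ge1/2$. Then $\|\psi-\operatorname{Op}(\chi)\psi\|_2\lesssim1/k$. By (G.1), $|a_s\chi|\lesssim h^{1/m}/s$. Hence

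$$\int a|\psi|^2\lesssim s^2+h^{1/m}/s+k^{-1/4}.$$

Taking $s=h^{1/(3m)}$ proves (G.2).

Let $\chi_0$ be a smooth cutoff equal to $1$ on $B$. For unit vectors $f$ and $g$, the functions $\chi_0\mathcal Gf$ and $\chi_0Pg$ satisfy the hypothesis of (G.2) up to a constant. This follows from the estimates in Section 3.3 and Caccioppoli's inequality. The lemma now follows, with $\gamma_0=1/(3m)$, from $P_u=P+\mathcal GuP_u$ and $2kR_k=\mathcal G(I+VR_k)$. ∎

## Appendix H. Proof of Lemma 5.5

Let $W$ and $\Theta'$ be given by Theorem 4.3. For $0\le s\le1$, define

$$u_s=u^\dagger+sv,\qquad Y_s=P_{u_s}^*vP_{u_s},\qquad Z_s=S_{u^\dagger}^*S_{u_s}.$$

The operator $Z_s$ is unitary, $Z_0=I$, and $Z_s'=iZ_sY_s$ by (3.3). The operator $Y_s$ is Hermitian, with $\|Y_s\|\lesssim1$ and $\|Y_s\|_{(2)}\lesssim\|v\|_*$. Since $n\ge k^{-2}$, Lemma 5.3 gives

$$
\|v\|_*^2\lesssim n\log(1/n)\lesssim n\log k. \tag{H.1}
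$$

**Step 1: the measured block.** Translating a potential by $b$ multiplies its data by $e^{-ik(\omega-\theta)\cdot b}$. Take $b=e_j/k$ for the three coordinate vectors. We have

$$\sum_j|e^{-i(\omega-\theta)_j}-1|^2\gtrsim|\omega-\theta|^2,\qquad\|u^\dagger(\cdot-b)-u^\dagger\|_*\le k^{-1}\|Du^\dagger\|_*.$$

The sets $\Theta'$ and $\Theta^c$ are a positive distance apart. Thus (4.2) yields

$$\|1_{\Theta^c}S_{u^\dagger}1_{\Theta'}\|_{(2)}\lesssim k^{-1}\sqrt{\log k}.$$

Insert $I=1_\Theta+1_{\Theta^c}$ after $S_{u^\dagger}^*$ in $\tau(WS_{u^\dagger}^*(S_u-S_{u^\dagger}))$. By cyclicity, the first term involves only the measured block $1_\Theta(S_u-S_{u^\dagger})1_\Theta$. For the second, use the preceding bound, (4.2), and (H.1). We obtain

$$
|\tau(W(Z_1-I))|\lesssim\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta+\varepsilon_kn^{1/2}. \tag{H.2}
$$

**Step 2: cancellation of the quadratic term.** The differential equation for $Z_s$ gives

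$$
\operatorname{Im}\tau(W(Z_1-I))=\int_0^1\tau(WY_s)\,ds+\int_0^1\operatorname{Re}\tau\big(W(Z_s-I)Y_s\big)\,ds \tag{H.3}
$$

and

$$Z_s-I=isY_s+i\int_0^s(Y_r-Y_s)\,dr-\int_0^s\!\!\int_0^rZ_qY_qY_r\,dq\,dr.$$

The number $\tau(WY_s^2)$ is real, so the term $isY_s$ contributes nothing to the last integral in (H.3). That integral is therefore bounded in modulus by

$$
C\|v\|_*\Big(\sup_s\|Y_s'\|_{(2)}+\sup_{q,r}\|Y_qY_r\|_{(2)}\Big). \tag{H.4}
$$

**Step 3: the cubic terms.** Split $v=v_1+v_2$ as in Lemma 5.3, with $h=n^{1/8}\ge k^{-1/4}$. Then $\|v_2\|_*\lesssim n^{3/4}$.

By Lemma 5.4, the part of $Y_q$ containing $v_1$ has operator norm $O(h^{\gamma_0})$. By (4.2), the part containing $v_2$ has norm $O(n^{3/4})$ in $\|\cdot\|_{(2)}$. Hence

$$
\|Y_qY_r\|_{(2)}\lesssim h^{\gamma_0}\|v\|_*+n^{3/4}. \tag{H.5}
$$

Next, $Y_s'$ is the sum of $2kP_{u_s}^*vR_kvP_{u_s}$ and its adjoint, where $R_k$ belongs to $u_s$. Lemma 4.1(a) gives

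$$\|kP_{u_s}^*v_iR_kv_jP_{u_s}\|_{(2)}\lesssim\|v_i\|_*^{1/2}\,\big\||v_i|^{1/2}kR_k|v_j|^{1/2}\big\|\,\|v_j\|_*^{1/2}.$$

If $i=1$ or $j=1$, the middle factor is $O(h^{\gamma_0})$, by Lemma 5.4 and symmetry of the Green function. If $i=j=2$, it is bounded. Thus $\|Y_s'\|_{(2)}$ also satisfies the bound (H.5).

By (H.1), the quantity (H.4) is at most

$$C\Big(n^{1+\gamma_0/8}\log(1/n)+n^{5/4}\sqrt{\log(1/n)}\Big)\lesssim n^{1+\gamma},\qquad\gamma=\gamma_0/9.$$

**Step 4: the linear term.** We have $u_s\in\mathcal C$ and $|Du_s|\le|Du^\dagger|+|Du|$. Theorem 4.3 and Lemma 5.3 give

$$|\tau(WY_s)-\langle p,v\rangle|\lesssim\varepsilon_kn^{1/2}+\frac{\|v\|_*}k\big(\sqrt{\log k}+kn\big)+k^{-2}\lesssim\varepsilon_kn^{1/2}+n^{1+\gamma}.$$

Combining this with (H.2), (H.3), and Step 3 proves the lemma. ∎

## Appendix I. Proof of Theorem 5.6

**Part (1).** Write $\Delta_{\mathrm{TV}}=\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)$, $d=\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta$, and $n=N(u)+k^{-2}$. Since $N(u)\le2\mathrm{TV}(u)+C$, inequality (5.2) holds with a small $c$ whenever $\Delta_{\mathrm{TV}}>2$. Assume from now on that $\Delta_{\mathrm{TV}}\le2$.

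If $n\le1/2$, Lemmas 5.2 and 5.5 give

$$c_1n\le\Delta_{\mathrm{TV}}+C\big(d+\varepsilon_kn^{1/2}+n^{1+\gamma}+k^{-2}\big).$$

Choose $0<n_0\le1/2$ with $Cn_0^\gamma\le c_1/4$. For $n\le n_0$, Young's inequality absorbs the term $\varepsilon_kn^{1/2}$ and yields (5.2).

Now let $n>n_0$. For large $k$, this implies $N(u)>n_0/2$. We claim that there are $d_0,k_1>0$ such that

$$
k\ge k_1,\quad d\le d_0,\quad\Delta_{\mathrm{TV}}\le2\quad\Longrightarrow\quad\sum_j|\langle p_j,v\rangle|\le c_1n_0/4. \tag{I.1}
$$

Otherwise, there is a sequence of counterexamples with $k\to\infty$ and $d\to0$. By compactness in $BV$ and the bound $M$, a subsequence converges in $L^{3/2}$ to some $u_\infty\in\mathcal C$. By (4.2), $\|\mathcal H(u_\infty)-\mathcal H(u^\dagger)\|_\Theta\to0$ along these wavenumbers. Lemma 4.2 gives $u_\infty=u^\dagger$, which is a contradiction.

If $d\le d_0$, then (I.1) and Lemma 5.2 give $c_1N(u)/2\le\Delta_{\mathrm{TV}}$. If $d>d_0$, then (5.2) holds with a large $C$, since $N(u)$ and $|\Delta_{\mathrm{TV}}|$ are bounded.

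**Part (2).** Let $r=\|\mathcal H(u)-y\|_\Theta$. Since $\delta\le\lambda$, the hypothesis gives

$$\Delta_{\mathrm{TV}}\le\tfrac32\lambda-\frac{r^2}{2\lambda},\qquad d\le r+\lambda.$$

Insert these bounds in (5.2), and use $Cr-r^2/(2\lambda)\le C^2\lambda/2$. We obtain $N(u)\lesssim\lambda$. Both estimates follow from the definition of $N$ and Lemma 5.3.

**Part (3).** We use the Marcinkiewicz–Zygmund inequality [25]. There is an absolute $c'>0$ such that, if a finite set $\Xi$ comes within $c'/m$ of every point of $\mathbb S^2$, then

$$\|q\|_{L^2(\mathbb S^2)}^2\lesssim m^{-2}\sum_{\theta\in\Xi}|q(\theta)|^2$$

for every polynomial $q$ of degree at most $m$.

Set $c_0=c'/7$. Complete $\{\theta_l\}$ to a $(c_0/k)$-net of the sphere by adding $O(k^2)$ points outside $\Theta$. Fix $\chi\in C_c^\infty(\Theta)$ equal to $1$ on a nonempty open set $\Theta_1$.

Let $f=\mathcal H(u)-\mathcal H(u^\dagger)$. By (3.1) and Lemma 3.1, for each $\omega$ we can write

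$$f(\omega,\theta)=\int_\Omega e^{ik\theta\cdot x}F_\omega(x)\,dx,\qquad\|F_\omega\|_2\lesssim k.$$

Truncating the exponential series at degree $\lceil5k\rceil$ produces an exponentially small error. Polynomials of degree at most $k$ approximate $\chi$ uniformly to every algebraic order in $1/k$. Hence $\chi f(\omega,\cdot)$ is uniformly within $O(k^{-2})$ of a polynomial of degree at most $7k$. Apply the inequality above and integrate over $\omega\in\Theta_1$:

$$\|f\|_{\Theta_1}^2\lesssim\frac1L\sum_{l=1}^L\|f(\cdot,\theta_l)\|_{L^2(\Theta)}^2+k^{-4}.$$

Part (1) for the aperture $\Theta_1$ now gives (5.2) for the sampled norm. The proof of Part (2) is unchanged. ∎

## Appendix J. Proof of Proposition 5.7

Let $e_3$ be the axis of the cap. By Lemma 4.2,

$$\lim_{k\to\infty}\|\mathcal H(u)-\mathcal H(u^\dagger)\|_\Theta\lesssim\sup_{\theta\in\Theta}\|X_\theta(u-u^\dagger)\|_\infty.$$

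**Part (1).** Near a highest point, $\Sigma$ is a graph $x_3=g(x_1,x_2)$. The sample vanishes above it and is a positive constant below it. On a small patch, all lines with direction in $\Theta$ cross the graph uniformly transversally.

Choose a nonzero smooth $\chi\ge0$ supported in this patch. Let $u_{\pm h}$ be obtained by replacing $g$ with $g\pm h\chi$, and put $\bar u=(u_h+u_{-h})/2$. Both the surface area and the crossing point of each line depend smoothly on $h$. The first-order terms cancel in the average, so

$$\mathrm{TV}(\bar u)\le\mathrm{TV}(u^\dagger)+O(h^2),\qquad\sup_{\theta\in\Theta}\|X_\theta(\bar u-u^\dagger)\|_\infty=O(h^2).$$

On the other hand, $\|\bar u-u^\dagger\|_1$ is a positive multiple of $h$. For a large constant $C_1$, the image $u=(1-C_1h^2)\bar u$ satisfies $\mathrm{TV}(u)\le\mathrm{TV}(u^\dagger)$. Take $h$ to be a small multiple of $\sqrt\delta$.

**Part (2).** Choose a small nonzero smooth $\chi$ supported in a region where $u^\dagger$ is a constant in $(0,M)$. Put $u_j=u^\dagger+j^{-1}\chi(x)\cos(jx_3)$. For $\chi$ small enough, $u_j\in\mathcal C$ and $\mathrm{TV}(u_j)\le\mathrm{TV}(u^\dagger)+1$. Also, $\|u_j-u^\dagger\|_1\gtrsim1/j$. Since $\theta\cdot e_3$ is bounded below on $\Theta$, integration by parts along each line gives $X_\theta(u_j-u^\dagger)=O(j^{-r})$ uniformly, for every $r$. ∎
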